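\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title[Error estimates between unequal dimensions]{A Sharp Maximum-Norm Error Estimate for Numerical Optimal Transport between Unequal Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal transport between a density on a bounded Lipschitz domain $X\subset\R^n$ and an arbitrary probability measure on a compact set $Y\subset\R^m$. For $n<m$, this is the problem behind the non-local Monge-Amp\`ere equation of McCann and Pass. We assume that the cost is Lipschitz and semiconcave in $x$, and that the density is comparable to a non-negative power of the distance to $\partial X$. We prove that a monotone scheme on a mesh of size $h$ approximates the potential with maximum-norm error $\bO(h\log(1/h))$. Given the bounds on the cost, the constant depends neither on $m$ nor on the measure on $Y$. No twist, nestedness or regularity of the solution is required. If $n\geq2$ and the density is bounded away from zero, the same accuracy holds with high probability when the measure on $Y$ is replaced by $h^{-n}$ random samples, up to a logarithmic factor. For $n\geq 2$ and $m\geq n+3$, we show that no method which sees the density only through its cell masses and cell-centre values on a Cartesian grid has a worst-case error of smaller order.
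\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given probability measures $\nu=f\,dx$ on $X\subset\R^n$ and $\mu$ on $Y\subset\R^m$, the optimal transport problem~\cite{Villani} asks for a coupling $\pi$ of $\nu$ and $\mu$ that minimises
\bq\label{eq:ot}
\int_{X\times Y}c(x,y)\,d\pi(x,y).
\eq
In matching markets~\cite{CMP} and in models of large-scale atmospheric flow~\cite{Cullen}, the two spaces often have different dimensions $n<m$. When $\mu=g\,dy$ and the cost is twisted and non-degenerate, McCann and Pass~\cite{MP} showed that the problem reduces to finding a $c$-convex potential $u$ on the smaller space such that
\bq\label{eq:PDE}
\int_{\partial_cu(x)}\frac{\det\left(D^2u(x)+D^2_{xx}c(x,y)\right)}{\sqrt{\det\left(D^2_{xy}c\,(D^2_{xy}c)^T\right)}}\,g(y)\,dH_{m-n}(y)=f(x)
\eq
for almost every $x\in X$. Here $H_{m-n}$ is Hausdorff measure, and $\partial_cu(x)$ consists of those $y$ for which $x$ is a global minimiser of $u+c(\cdot,y)$. The equation is therefore non-local.

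Cassini and Hamfeldt~\cite{CH} began the numerical study of~\eqref{eq:PDE}. For $n=1$ and $m=2$, they discretised a local form of the equation, which is valid under an additional condition known as nestedness. Their scheme is monotone and consistent, with a formal truncation error of order $h^{2/3}$ for the best choice of parameters. They also observed that $Y$ can be resolved much more coarsely than $X$. Convergence, non-smooth solutions and higher dimensions were left for future work.

Even when $n=m$, little is known about pointwise errors for non-smooth solutions. The convergence proofs for monotone schemes in~\cite{BS,Hamfeldt,BM} use compactness and give no rate. The pointwise rates of Nochetto and Zhang~\cite{NZ} concern the Dirichlet problem and require regularity of the solution. The bounds of Bansil and Kitagawa~\cite{BK} depend on the number of atoms. The error estimates of Berman~\cite{Berman} and of Li and Nochetto~\cite{LN} are proved in integral norms, as are the stability theorems of~\cite{DM,KLM,Merigot,WW1} and the recent linear estimate for Brenier potentials with log-concave sources~\cite{WW2}. Interpolation does not close this gap: an $L^2$ error of order $h$ for a Lipschitz function yields only $h^{2/(n+2)}$ in the maximum norm.

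In this article, we determine the worst-case maximum-norm error of a monotone discretisation of the full non-local problem. We assume that $X$ is a bounded connected Lipschitz domain, that $f$ is comparable to $\operatorname{dist}(\cdot,\partial X)^a$ for some $a\geq0$, and that $c$ is Lipschitz and semiconcave in $x$. The measure $\mu$ on the compact set $Y$ is arbitrary.
\begin{enumerate}
\item Moving the mass of $\nu$ by a distance at most $h$ changes the normalised potential by $\bO(h\log(1/h))$ at every point (Theorem~\ref{thm:stab}). Consequently, the scheme converges at this rate for all $n$ and $m$, uniformly in $\mu$ (Theorem~\ref{thm:conv}).
\item If $a=0$ and $n\geq2$, then $h^{-n}$ random points in $Y$, up to a logarithmic factor, give the same accuracy with high probability. The size of the discrete problem is thus governed by the lower dimension alone.
\item If $n\geq2$ and $m\geq n+3$, the logarithm cannot be removed from a bound that is uniform in the data. This holds for every method that sees $f$ only through its cell masses and cell-centre values on a Cartesian grid (Theorem~\ref{thm:sharp}).
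\end{enumerate}
To our knowledge, the first statement is new even for the quadratic cost with $n=m\geq2$. The second is a pointwise counterpart, for potentials, of the adaptation to lower complexity that Hundrieser, Staudt and Munk~\cite{HSM} found for the optimal value. The scheme itself is of a familiar semi-discrete type~\cite{OP,KMT,BSR}. It differs from the finite difference scheme of~\cite{CH}, whose convergence we do not address.

The proof compares two descriptions of the distribution of the error $w$. Optimality forces $w$ to drop by about $2h\abs{\nabla w}$ along a certain coupling, whereas a displacement of length $h$ can account for only $h\abs{\nabla w}$. The difference must be paid for by second differences of the potentials. Integrated second-order bounds for convex potentials also underlie~\cite{Merigot,WW1}. Here we weight them by an exponential of the error itself, in the spirit of Moser's nonlinear test functions~\cite{Moser}, and show that the resulting term can be absorbed.

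\section{Weak Solutions}\label{sec:weak}

We work under the following assumptions.

\begin{hypothesis}[Hypotheses on the data]\label{hyp}\leavevmode
\begin{enumerate}
\item[(H1)] $X\subset\R^n$ is the closure of a bounded connected open set with Lipschitz boundary, and $Y\subset\R^m$ is compact.
\item[(H2)] The cost $c:\R^n\times Y\to\R$ is continuous. There is $L>0$ such that, for each $y$, the function $c(\cdot,y)$ is $L$-Lipschitz and $c(\cdot,y)-\frac L2\abs{\cdot}^2$ is concave.
\item[(H3)] $\nu=f\,dx$ is a probability measure on $X$ with $\Lambda^{-1}d^a\leq f\leq\Lambda d^a$, where $d(x)=\operatorname{dist}(x,\partial X)$, $a\geq0$ and $\Lambda\geq1$.
\end{enumerate}
\end{hypothesis}

A continuous cost with two bounded $x$-derivatives near $X$ satisfies (H2) after multiplication by a cutoff function. In particular, the costs and the densities $f$ in all three computational examples of~\cite{CH} are covered. Unless otherwise stated, $C$ and $\kappa$ denote positive constants that depend only on $X$, $a$ and $\Lambda$.

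\begin{definition}[$c$-convexity]
A function $u:\R^n\to\R$ is \emph{$c$-convex} if, for some $v\in C(Y)$,
\bq\label{eq:cconvex}
u(x)=\max_{y\in Y}\{-c(x,y)-v(y)\}.
\eq
Its \emph{slack} is
\[ S_u(x,y)=u(x)+c(x,y)-\inf_{z\in\R^n}\{u(z)+c(z,y)\}. \]
\end{definition}

By (H2), such a function is $L$-Lipschitz and $u+\frac L2\abs{\cdot}^2$ is convex. Moreover,
\bq\label{eq:slack}
0\leq S_u(x,y)\leq u(x)+c(x,y)+v(y).
\eq

\begin{definition}[Weak and approximate solutions]\label{def:sol}
Let $\tilde\nu$ and $\mu$ be probability measures on $\R^n$ and $Y$, and let $\eta\geq0$. A $c$-convex function $u$ is an \emph{$\eta$-solution} for $(\tilde\nu,\mu)$ if $S_u\leq\eta$ almost everywhere with respect to some coupling of $\tilde\nu$ and $\mu$. A $0$-solution is called a \emph{weak solution}.
\end{definition}

Weak solutions for $(\nu,\mu)$ exist. Indeed, Kantorovich duality~\cite[Theorem~5.10]{Villani} provides $u\in C(X)$ and a coupling $\pi$ such that
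\bq\label{eq:contact}
x\text{ minimises }u+c(\cdot,y)\text{ over }X\quad\text{for $\pi$-almost every }(x,y).
\eq
Given any $u\in C(X)$ with this property, set
\bq\label{eq:v}
v(y)=\max_{x\in X}\{-c(x,y)-u(x)\}.
\eq
The right-hand side of~\eqref{eq:cconvex} is then at most $u$ on $X$. Equality holds $\nu$-almost everywhere by~\eqref{eq:contact}, and hence on all of $X$. By~\eqref{eq:slack}, formula~\eqref{eq:cconvex} extends $u$ to a weak solution.

Conversely, every weak solution for $(\nu,\mu)$ satisfies~\eqref{eq:contact}. Thus the restrictions of these weak solutions to $X$ are the continuous Kantorovich potentials. When $\mu$ has a density and $c$ is $C^2$, twisted and non-degenerate, these are exactly the $c$-convex solutions of~\eqref{eq:PDE}; see~\cite[Corollary~2]{MP}.

We write $W_\infty(\nu,\tilde\nu)\leq h$ if some coupling of $\nu$ and $\tilde\nu$ is concentrated on $\{\abs{x-\tilde x}\leq h\}$. Finally, we set
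\[ \rho(h)=h\log(2+1/h). \]
This function is increasing, and $\rho(Kh)\leq K\rho(h)$ for $K\geq1$.

\section{Stability in the Maximum Norm}\label{sec:stab}

The analysis of the numerical method rests on the following estimate.

\begin{theorem}[Stability]\label{thm:stab}
Assume Hypothesis~\ref{hyp}. Let $\mu$ be any probability measure on $Y$, let $h>0$, and suppose $W_\infty(\nu,\tilde\nu)\leq h$. Let $u$ be a weak solution for $(\nu,\mu)$ and let $\tilde u$ be an $Lh^2$-solution for $(\tilde\nu,\mu)$. Set $w=\tilde u-u-k$, where $k$ is a $\nu$-median of $\tilde u-u$. Then
\bq\label{eq:exp}
\int_X\exp\left(\frac{\kappa\abs w}{Lh}\right)d\nu\leq4,\qquad \int_X\abs{\nabla w}\,d\nu\leq CLh,
\eq
and
\bq\label{eq:max}
\max_X\abs w\leq CL\rho(h).
\eq
\end{theorem}

Taking $\tilde\nu=\nu$ and $h\to0$ recovers the uniqueness of weak solutions on $X$ up to additive constants. When $n=1$ and $a=0$, the gradient bound removes the logarithm from~\eqref{eq:max}.

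Since $w$ is $2L$-Lipschitz and vanishes somewhere in $X$, the theorem is trivial for $h>1/2$. We assume $h\leq1/2$ and prepare the proof with three lemmas.

\subsection{Properties of the density}

Hypothesis (H3) and the geometry of $X$ enter through the following standard facts.

\begin{lemma}[Weighted inequalities]\label{lem:weight}
Assume (H1) and (H3), and let $\psi\geq0$ be Lipschitz on $X$.
\begin{enumerate}
\item[(i)] The function $\Psi=\psi d^a$, extended by zero outside $X$, satisfies
\[ \abs{D\Psi}(\R^n)+\|\Psi\|_{L^1}\leq C\int_X(\abs{\nabla\psi}+\psi)\,d\nu. \]
\item[(ii)] If $k$ is a $\nu$-median of $\psi$, then $\int_X\abs{\psi-k}\,d\nu\leq C\int_X\abs{\nabla\psi}\,d\nu$.
\item[(iii)] $\nu(B_r(x))\geq r^{n+a}/C$ for $x\in X$ and $0<r\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the interior cone condition, $X\cap B_r(x)$ contains a ball of radius $r/C$. This gives (iii). For $a=0$, parts (i) and (ii) are the trace and Poincar\'e inequalities in $W^{1,1}$.

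Let $a>0$. Every Lipschitz function $\psi$, of either sign, satisfies Hardy's inequality
\bq\label{eq:hardy}
\int_X\abs\psi d^{a-1}\,dx\leq C\int_X(\abs{\nabla\psi}+\abs\psi)d^a\,dx.
\eq
Indeed, a partition of unity reduces this to a boundary chart, where $d$ is comparable to the height $t$ above a Lipschitz graph. On each vertical line, integration by parts gives $a\int_0^\infty\abs\psi t^{a-1}dt\leq\int_0^\infty\abs{\partial_t\psi}t^a\,dt$.

Approximating $\Psi$ by $\psi(d^a-s)^+$ with $s\downarrow0$, we find
\[ \abs{D\Psi}(\R^n)\leq\int_X\left(\abs{\nabla\psi}d^a+a\psi d^{a-1}\right)dx, \]
and (i) follows.

Since a median minimises $k\mapsto\int\abs{\psi-k}d\nu$, it suffices to prove (ii) for the weight $d^a$ with $k$ the weighted mean. If this failed, there would be Lipschitz functions $\psi_j$ of weighted mean zero with $\int\abs{\psi_j}d^a=1$ and $\int\abs{\nabla\psi_j}d^a\to0$. By~\eqref{eq:hardy}, $\int_{\{d<s\}}\abs{\psi_j}d^a\leq Cs$. Rellich's theorem on interior subdomains then gives a subsequence converging in $L^1(d^adx)$. Its limit is constant, has mean zero and has norm one, which is impossible.
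\end{proof}

\subsection{Second differences}

For a $c$-convex function $\phi$, define
\[ R_\phi(x)=2^n\left(\frac1{\abs{B_{4h}}}\int_{B_{4h}}\left(\phi(x+z)-\phi(x)\right)dz+8Lh^2\right). \]
This quantity can be of order $h$ near a kink of $\phi$, but it is of order $h^2$ on average.

\begin{lemma}[Taylor remainder]\label{lem:rem}
Assume Hypothesis~\ref{hyp} and let $\phi$ be $c$-convex. Then $0\leq R_\phi\leq2^{n+3}Lh$ on $\R^n$. If $\phi$ is differentiable at $x$ and $\abs z\leq2h$, then
\bq\label{eq:taylor}
-2Lh^2\leq\phi(x+z)-\phi(x)-\nabla\phi(x)\cdot z\leq R_\phi(x).
\eq
For every Lipschitz $\psi\geq0$,
\bq\label{eq:trace}
\int_X\psi R_\phi\,d\nu\leq CLh^2\int_X(\abs{\nabla\psi}+\psi)\,d\nu.
\eq
\end{lemma}

\begin{proof}
The function
\[ G(z)=\phi(x+z)-\phi(x)-\nabla\phi(x)\cdot z+\tfrac L2\abs z^2 \]
is convex and non-negative. For $\abs z\leq2h$, the value $G(z)$ is at most the average of $G$ over $B_{2h}(z)$. This is at most $2^n$ times its average over $B_{4h}$, which in turn is at most $R_\phi(x)$. We obtain~\eqref{eq:taylor}, and also $R_\phi\geq0$ everywhere by continuity. The upper bound on $R_\phi$ follows from the Lipschitz bound and $h\leq1/2$.

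Let $\Psi$ be as in Lemma~\ref{lem:weight}. For any $z\in\R^n$, a change of variables gives
\begin{align*}
\int\Psi(x)&\left(\phi(x+z)+\phi(x-z)-2\phi(x)\right)dx\\
&=-\int\left(\Psi(x+z)-\Psi(x)\right)\left(\phi(x+z)-\phi(x)\right)dx\leq L\abs z^2\abs{D\Psi}(\R^n).
\end{align*}
Averaging over $z\in B_{4h}$ yields
\[ \int\Psi R_\phi\,dx\leq2^{n+3}Lh^2\left(\abs{D\Psi}(\R^n)+\|\Psi\|_{L^1}\right). \]
Since $R_\phi\geq0$ and $\psi f\leq\Lambda\Psi$, Lemma~\ref{lem:weight}(i) gives~\eqref{eq:trace}.
\end{proof}

\subsection{Two couplings}

With $u$, $\tilde u$ and $w$ as in Theorem~\ref{thm:stab}, put
\[ R=R_u+R_{\tilde u}+3Lh^2. \]
The next lemma is the only place where the space $Y$ appears, and it is absent from the conclusion.

\begin{lemma}[Comparison]\label{lem:comp}
Under the assumptions of Theorem~\ref{thm:stab}, every continuous non-decreasing $\Phi:\R\to\R$ satisfies
\[ \int\Phi\left(w-h\abs{\nabla w}-R\right)d\nu\leq\int\Phi(w)\,d\tilde\nu\leq\int\Phi\left(w-2h\abs{\nabla w}+R\right)d\nu. \]
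\end{lemma}

\begin{proof}
Both $u$ and $\tilde u$ are differentiable $\nu$-almost everywhere. First couple $x\sim\nu$ and $\tilde x\sim\tilde\nu$ so that $\abs{x-\tilde x}\leq h$. By~\eqref{eq:taylor},
\[ w(\tilde x)\geq w(x)-h\abs{\nabla w(x)}-2Lh^2-R_u(x) \]
almost surely. This proves the first inequality.

Next, glue the two couplings of Definition~\ref{def:sol} along their common marginal $\mu$. This produces a random triple $(x,y,\tilde x)$ with $x\sim\nu$, $\tilde x\sim\tilde\nu$ and
\[ S_u(x,y)=0,\qquad S_{\tilde u}(\tilde x,y)\leq Lh^2. \]
Up to a constant, the semiconvex function $-c(\cdot,y)$ touches $u$ from below at $x$. Each of its subgradients at $x$ therefore equals $\nabla u(x)$, so that
\[ c(x+z,y)\leq c(x,y)-\nabla u(x)\cdot z+\tfrac L2\abs z^2. \]
For $\abs z\leq2h$, we combine this with~\eqref{eq:taylor} to obtain
\begin{align*}
\tilde u(\tilde x)+c(\tilde x,y)&\leq\tilde u(x+z)+c(x+z,y)+Lh^2\\
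&\leq\tilde u(x)+c(x,y)+\nabla w(x)\cdot z+R_{\tilde u}(x)+3Lh^2.
\end{align*}
On the other hand, $u(\tilde x)+c(\tilde x,y)\geq u(x)+c(x,y)$. Subtracting and minimising over $z$ gives
\[ w(\tilde x)\leq w(x)-2h\abs{\nabla w(x)}+R(x) \]
almost surely, which proves the second inequality.
\end{proof}

\subsection{Exponential integrability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The choice $\Phi(s)=s$ in Lemma~\ref{lem:comp} gives $h\int\abs{\nabla w}d\nu\leq2\int R\,d\nu$. The gradient bound follows from~\eqref{eq:trace} with $\psi=1$.

Now fix a sign and take
\[ \Phi(s)=\pm\exp\left(\pm\frac{\kappa s}{Lh}\right),\qquad\psi=\exp\left(\pm\frac{\kappa w}{Lh}\right). \]
In both cases $\Phi$ is increasing. The two outer arguments of $\Phi$ in Lemma~\ref{lem:comp} lie within $C_0Lh$ of $w$, where $C_0=2^{n+4}+6$. Their difference is $h\abs{\nabla w}-2R$. If $\kappa\leq1/C_0$, then on the interval between them, $\Phi'$ lies within a factor $e$ of $\kappa\psi/(Lh)$. Hence
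\[ \Phi\left(w-h\abs{\nabla w}-R\right)-\Phi\left(w-2h\abs{\nabla w}+R\right)\geq\frac{\kappa\psi}{Lh}\left(e^{-1}h\abs{\nabla w}-2eR\right). \]
The left-hand side has non-positive integral by Lemma~\ref{lem:comp}. Using~\eqref{eq:trace}, we find
\[ h\int\psi\abs{\nabla w}\,d\nu\leq2e^2\int\psi R\,d\nu\leq C_1Lh^2\int(\abs{\nabla\psi}+\psi)\,d\nu, \]
with $C_1$ independent of $\kappa$. Since $\abs{\nabla\psi}=\kappa\psi\abs{\nabla w}/(Lh)$, this reads
\[ \int\abs{\nabla\psi}\,d\nu\leq C_1\kappa\int(\abs{\nabla\psi}+\psi)\,d\nu. \]
For $\kappa\leq1/(2C_1)$ the gradient term can be absorbed, leaving $\int\abs{\nabla\psi}d\nu\leq2C_1\kappa\int\psi\,d\nu$.

The function $\psi$ has median $1$. If $C_2$ is the constant in Lemma~\ref{lem:weight}(ii), then
\[ \int\psi\,d\nu\leq1+2C_1C_2\kappa\int\psi\,d\nu. \]
Requiring also $\kappa\leq1/(4C_1C_2)$, we conclude that $\int\psi\,d\nu\leq2$. Adding the estimates for the two signs completes the proof of~\eqref{eq:exp}.

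Finally, let $x_0\in X$. We have $\abs w\geq\abs{w(x_0)}-2Lh$ on $B_h(x_0)$. By~\eqref{eq:exp} and Lemma~\ref{lem:weight}(iii),
\[ \exp\left(\frac{\kappa\abs{w(x_0)}}{Lh}\right)\leq Ch^{-(n+a)}. \]
Taking logarithms gives~\eqref{eq:max}.
\end{proof}

\subsection{Closed manifolds}

Because no non-degeneracy is required of the cost, we may add variables on which it does not depend. This extends the estimate to manifolds, and in particular to the squared geodesic distance on the sphere.

\begin{corollary}
Let $\M$ be a smooth closed connected Riemannian manifold, and let $\nu$ be a probability measure on $\M$ whose density is bounded away from zero and infinity. Let $c\in C(\M\times Y)$ be Lipschitz and semiconcave in $x$, uniformly in $y$. Define solutions as in \autoref{sec:weak}, with $\M$ in place of $\R^n$. If $W_\infty(\nu,\tilde\nu)\leq h$, $u$ is a weak solution for $(\nu,\mu)$ and $\tilde u$ is an $h^2$-solution for $(\tilde\nu,\mu)$, then
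\[ \osc_\M(\tilde u-u)\leq C\rho(h), \]
where $C$ depends only on $\M$, $c$ and the bounds on the density.
\end{corollary}

\begin{proof}
Embed $\M$ in a Euclidean space. Let $X$ be a thin closed tubular neighbourhood, with nearest-point projection $\Pi$. Let $\zeta\geq0$ be a smooth cutoff, equal to $1$ on $X$ and supported in a slightly larger tube. The cost $\zeta(x)c(\Pi x,y)$ satisfies (H2) for some $L\geq1$.

Couple $x\sim\nu$ and $\tilde x\sim\tilde\nu$ at distance at most $h$. Choose $\xi$ uniformly in the normal disc of the tube at $x$, and let $\tilde\xi$ be its projection onto the normal space at $\tilde x$. The law of $x+\xi$ satisfies (H3) with $a=0$, and it lies within $W_\infty$ distance $Ch$ of the law of $\tilde x+\tilde\xi$.

Apply~\eqref{eq:v} on $\M$, and then~\eqref{eq:cconvex} with the new cost. This extends $u\circ\Pi$ and $\tilde u\circ\Pi$ from $X$ to $c$-convex functions. By~\eqref{eq:slack}, they are a weak solution and an $h^2$-solution for these two laws. Theorem~\ref{thm:stab} now applies.
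\end{proof}

\section{Numerical Method}\label{sec:method}

\subsection{Discretisation of the measures}

Let $0<h\leq1/2$. Partition $X$ into Borel cells $X_1,\dots,X_N$ of positive measure and diameter at most $h$. No shape regularity is needed. Choose nodes $x_i\in X_i$ and set
\[ \nu_i=\nu(X_i),\qquad\nu^h=\sum_i\nu_i\delta_{x_i}. \]
Then $W_\infty(\nu,\nu^h)\leq h$.

Integrals over $Y$ are evaluated using a probability measure $\mu^h$ on $Y$. This may be $\mu$ itself, the empirical measure of a random sample, or a grid approximation.

\subsection{Discretisation of the equation}

After integration over $X_i$, equation~\eqref{eq:PDE} says that $\nu_i$ is the mass of those $y$ for which $u+c(\cdot,y)$ is minimised in $X_i$. As in~\cite{CH}, we locate this minimum with a piecewise linear discrete delta function. We apply it to the values of $u+c(\cdot,y)$ rather than to the derivative, so that only global minima are detected.

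Fix $0<\eta\leq Lh^2$. Given $U\in\R^N$ and $y\in Y$, let
\bq\label{eq:hat}
\theta_i(U,y)=\frac1\eta\left(s-U_i-c(x_i,y)\right)^+,
\eq
where $s=s(U,y)$ is the unique number for which $\sum_i\theta_i=1$. The scheme is
\bq\label{eq:scheme}
F_i(U)\equiv\nu_i-\int_Y\theta_i(U,y)\,d\mu^h(y)=0,\qquad i=1,\dots,N.
\eq
This is the semi-discrete method~\cite{OP,KMT} with the quadratic smoothing of~\cite{BSR}. It is unchanged when a constant is added to $U$.

\subsection{Monotonicity and existence}

\begin{lemma}[Monotonicity and existence]\label{lem:mon}
Under Hypothesis~\ref{hyp}, each $F_i$ is a continuous non-decreasing function of the differences $U_i-U_j$, and~\eqref{eq:scheme} has a solution.
\end{lemma}

\begin{proof}
Increasing $U_j$ cannot decrease $s$, and so cannot decrease $\theta_i$ for $i\neq j$. This proves monotonicity.

For $z\in\R^N$, let $G(z)$ be the minimum of $\theta\cdot z+\frac\eta2\abs\theta^2$ over probability vectors $\theta$. The function $G$ is $C^1$, and its gradient is the unique minimiser. When $z_i=U_i+c(x_i,y)$, this minimiser is~\eqref{eq:hat}. Thus $F$ is the gradient of the $C^1$ function
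\[ J(U)=\sum_i\nu_iU_i-\int_YG\left((U_i+c(x_i,y))_i\right)d\mu^h(y). \]
This function is invariant under the addition of constants. Since $G(z)\leq\min_iz_i+\eta/2$,
\[ J(U)\geq\sum_i\nu_i\left(U_i-\min_jU_j\right)-\max_{X\times Y}\abs c-\eta/2. \]
All $\nu_i$ are positive, so $J$ attains its minimum.
\end{proof}

\subsection{Normalisation and convergence}

We select the exact and discrete solutions by
\bq\label{eq:norm}
\int_Xu\,d\nu=0,\qquad\sum_i\nu_iU_i=0.
\eq
For an integer $M\geq2$, set
\[ r_M=\begin{cases}(\log M/M)^{1/2},&n=1,\\ (\log M)^{3/4}M^{-1/2},&n=2,\\ (\log M/M)^{1/n},&n\geq3.\end{cases} \]

\begin{theorem}[Convergence]\label{thm:conv}
Assume Hypothesis~\ref{hyp} and let $\mu$ be any probability measure on $Y$. Let $u$ be a weak solution for $(\nu,\mu)$ and let $U$ be any solution of~\eqref{eq:scheme}, normalised by~\eqref{eq:norm}. Write $E=\max_i\abs{U_i-u(x_i)}$.
\begin{enumerate}
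\item[(a)] If $\mu^h=\mu$, then $E\leq CL\rho(h)$.
\item[(b)] Suppose that $a=0$ and that $\mu^h$ is the empirical measure of $M$ independent samples from $\mu$. Then, with probability at least $1-CM^{-2}$,
\[ E\leq CL\left(\rho(h)+\rho(r_M)\right). \]
\item[(c)] Suppose that Hypothesis~\ref{hyp} also holds with the roles of $(X,\nu)$ and $(Y,\mu)$ exchanged, and that $W_\infty(\mu,\mu^h)\leq h_Y$. Then
\[ E\leq CL\rho(h)+C'\rho(h_Y), \]
where $C'$ depends only on $Y$ and the constants in the exchanged hypothesis.
\end{enumerate}
\end{theorem}

In (b), the error is $\bO(\rho(h))$ once $M$ is of order $h^{-n}\log(1/h)$ for $n\geq3$, or $h^{-2}\log^{3/2}(1/h)$ for $n=2$. Up to a logarithm, one point in $Y$ per node of a uniform grid on $X$ is enough, however large $m$ is.

\begin{proof}
We first turn $U$ into an approximate solution. Define
\[ v^h(y)=\max_i\{-c(x_i,y)-U_i\},\qquad u^h(x)=\max_{y\in Y}\{-c(x,y)-v^h(y)\}. \]
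Then $u^h(x_i)\leq U_i$. Since every $\theta_j\leq1$, we have $s\leq-v^h(y)+\eta$. Therefore
\bq\label{eq:support}
\theta_i(U,y)>0\quad\Longrightarrow\quad U_i+c(x_i,y)+v^h(y)\leq\eta.
\eq
By~\eqref{eq:scheme}, the measure $\sum_i\delta_{x_i}\otimes\theta_i(U,\cdot)\mu^h$ couples $\nu^h$ and $\mu^h$. By~\eqref{eq:slack} and~\eqref{eq:support}, $u^h$ is an $\eta$-solution for $(\nu^h,\mu^h)$. Each $\theta_i(U,\cdot)$ is positive somewhere, so~\eqref{eq:support} also gives $u^h(x_i)\geq U_i-\eta$.

Let $\bar u$ be a weak solution for $(\nu,\mu^h)$. Theorem~\ref{thm:stab}, applied with $\mu^h$ as the measure on $Y$, gives $\osc_X(u^h-\bar u)\leq CL\rho(h)$. By~\eqref{eq:norm}, we have $\abs{\sum_i\nu_i(U_i-u(x_i))}\leq Lh$. It follows that
\bq\label{eq:split}
E\leq CL\rho(h)+\osc_X(\bar u-u).
\eq
In case (a), we take $\bar u=u$.

For (b), let $\pi$ be a coupling of $\nu$ and $\mu$ on which $S_u=0$. We may realise the samples as the second components of independent pairs $(\xi_j,y_j)\sim\pi$. The points $\xi_j$ are used only in the analysis. If $\nu_M$ is their empirical measure, then $u$ is an exact weak solution for $(\nu_M,\mu^h)$.

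For a density bounded away from zero and infinity on a bounded connected Lipschitz domain,
\[ W_\infty(\nu,\nu_M)\leq Cr_M \]
with probability at least $1-CM^{-2}$. For $n\geq2$ this is~\cite[Theorem~1.1]{GTS}. For $n=1$ it follows from the Dvoretzky-Kiefer-Wolfowitz inequality by comparing quantile functions. On this event, a second application of Theorem~\ref{thm:stab} with the measure $\mu^h$ gives $\osc_X(u-\bar u)\leq CL\rho(r_M)$. We insert this into~\eqref{eq:split}.

For (c), define $v$ and $\bar v$ on $\R^m$ from $u$ and $\bar u$ by~\eqref{eq:v}. They are weak solutions of the exchanged problem for $(\mu,\nu)$ and $(\mu^h,\nu)$. Theorem~\ref{thm:stab} gives $\osc_Y(\bar v-v)\leq C'\rho(h_Y)$. Since $u$ and $\bar u$ are recovered on $X$ by~\eqref{eq:cconvex}, the same bound holds for $\osc_X(\bar u-u)$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We now test the estimates on two explicit examples. In both, $X=[-2,2]^n$.

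\subsection{Curved embedding}

The first example uses the cost $c(x,y)=-\gamma(x)\cdot y$, where $\gamma$ is an embedding. This cost is twisted and non-degenerate. It is equivalent to the quadratic cost $\frac12\abs{\gamma(x)-y}^2$.

\begin{theorem}[Necessity of the logarithm]\label{thm:sharp}
Let $n\geq2$ and $m\geq n+3$. There exist a closed ball $Y\subset\R^m$, a map $\gamma\in C_c^\infty(\R^n;\R^m)$ that embeds $X$, and $c_0>0$ with the following property. For every sufficiently small $h$ with $2/h\in\mathbb N$, there are probability densities $f,\tilde f$ on $X$ and a smooth positive probability density $g$ on $Y$ such that:
\begin{enumerate}
\item[(i)] $4^nf$ and $4^n\tilde f$ take values in $[1/2,3/2]$;
\item[(ii)] on each cube of the grid $h\mathbb Z^n$, the densities $f$ and $\tilde f$ have the same integral and coincide near the centre;
\item[(iii)] for the cost $-\gamma(x)\cdot y$, the weak solutions $u,\tilde u$ for $(f,g)$ and $(\tilde f,g)$ satisfy
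\[ \osc_X(\tilde u-u)\geq c_0h\log(1/h). \]
\end{enumerate}
\end{theorem}

A method that receives only the information in (ii) returns the same answer for both problems, even if it knows $c$ and $g$ exactly. For one of them, its error at the cell centres is at least $\frac{c_0}4h\log(1/h)-\bO(h)$. Thus Theorem~\ref{thm:conv}(a) is optimal in these dimensions as a bound that is uniform in the data. The densities $f$ and $g$ depend on $h$, so faster convergence for a fixed smooth problem is not excluded.

The construction begins with a function that is logarithmically large, although its second derivative in one direction has bounded average on every superlevel set. Let $P=[-2,2]\times[-1,1]$. Fix $\zeta\in C_c^\infty((-1/4,1/4))$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[-1/8,1/8]$. For $B\geq1$ and $p\in P$, define
\[ \beta(t)=\zeta(t)\left(t^2+B^{-4}\right)^{-1/4},\qquad\varphi(p)=\log\left(1+\beta(\abs{p_1}-1)(1-p_2^2)\right). \]
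The function $\varphi$ is smooth, non-negative, even in $p_1$ and concave in $p_2$. It vanishes unless $3/4<\abs{p_1}<5/4$ and $\abs{p_2}<1$. Since $\beta$, $\beta'$ and $\beta''$ are $\bO(B)$, $\bO(B^3)$ and $\bO(B^5)$, we have $\abs{D^2\varphi}=\bO(B^6)$.

\begin{lemma}[Superlevel sets]\label{lem:phi}
For every $B\geq1$ and $s\geq0$,
\[ \int_{\{\varphi>s\}}\abs{\partial_{22}\varphi}\,dp\leq68\abs{\{\varphi>s\}}. \]
\end{lemma}

\begin{proof}
Put $\tau=e^s-1$ and $t=\abs{p_1}-1$. If $\beta(t)>\tau$, the slice of $\{\varphi>s\}$ at $p_1$ is the interval $\abs{p_2}<q(t)$, where $q=\sqrt{1-\tau/\beta}$. Otherwise the slice is empty, and we set $q=0$. By concavity, the integral of $\abs{\partial_{22}\varphi}$ over the slice is $4\beta q/(1+\tau)$. It therefore suffices to prove
\bq\label{eq:slice}
\int\beta q\,dt\leq34(1+\tau)\int q\,dt.
\eq
If $\tau\geq B/4$, this follows from $\beta\leq B$.

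Suppose $\tau<B/4$. Since $\beta(t)\leq\abs t^{-1/2}$,
\[ \int\beta q\,dt\leq\int_{\{\beta>\tau\}}\beta\,dt\leq4\min\{1/2,1/\tau\}\leq\frac6{1+\tau}. \]
For $\abs t\leq\frac18(1+\tau)^{-2}$, we have $\zeta(t)=1$ and $\tau^4(t^2+B^{-4})\leq\frac1{64}+\frac1{256}<\frac1{16}$. Hence $\beta(t)>2\tau$ and $q(t)\geq2^{-1/2}$ there. This gives $\int q\,dt\geq(4\sqrt2)^{-1}(1+\tau)^{-2}$, and~\eqref{eq:slice} follows because $24\sqrt2<34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We construct the potentials first and the measure on $Y$ last.

\emph{The potentials.} Let $\delta=h/8$, $B=\delta^{-1/13}$ and $\epsilon=1/200$. For small $h$, all second derivatives of $\varphi$ are bounded by $\delta^{-1/2}$. On $P$, set
\[ V(p)=\tfrac12p_1^2+\tfrac\delta2p_2^2,\qquad\tilde V=V-\epsilon\delta\varphi. \]
Then
\bq\label{eq:hess}
\abs{\partial_{11}\tilde V-1}\leq\epsilon,\qquad\abs{\partial_{12}\tilde V}\leq\epsilon\sqrt\delta,\qquad\partial_{22}\tilde V=\delta\left(1+\epsilon\abs{\partial_{22}\varphi}\right),
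\eq
so both functions are strictly convex. Writing $\bar x=(x_1,x_2)$, define on $X$
\[ u(x)=\max_{p\in P}\{p\cdot\bar x-V(p)\},\qquad\tilde u(x)=\max_{p\in P}\{p\cdot\bar x-\tilde V(p)\}. \]
Denote the unique maximisers by $p(x)$ and $\tilde p(x)$. The first component of $p(x)$ is $x_1$, and the second is the point of $[-1,1]$ nearest to $x_2/\delta$.

Split $X$ into $X_\pm=\{\pm x_1\geq1/2\}$ and $X_0=\{\abs{x_1}<1/2\}$. For $x\in X_0$, the functions $V$ and $\tilde V$ agree near $p(x)$. By convexity, $\tilde p=p$ and $\tilde u=u$ on $X_0$. At $\bar x=(1,0)$, both maximisers equal $(1,0)$, since $\nabla\varphi(1,0)=0$. Therefore
\bq\label{eq:gap}
\osc_X(\tilde u-u)\geq\epsilon\delta\log(1+B)\geq\frac{\epsilon}{104}\,h\log(1/h).
\eq

\emph{The densities.} Let $\tilde f=4^{-n}$. Let $f=\tilde f$ except on $X_+\cup X_-$, where we multiply it by $3/2$ for $\abs{x_2}<\delta$ and by $1/2$ for $\delta<\abs{x_2}<2\delta$. Properties (i) and (ii) hold. The measures $\nu=f\,dx$ and $\tilde\nu=\tilde f\,dx$ give one and the same mass to each of $X_+$ and $X_-$.

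Fix $s\geq0$. The formula for $p(x)$ gives
\[ \nu\{x\mid\varphi(p(x))>s\}=\frac32\cdot\frac\delta{16}\abs{\{\varphi>s\}}. \]
If $\varphi(\tilde p(x))>s$, then $\tilde p(x)$ is interior to $P$, and so $\bar x=\nabla\tilde V(\tilde p(x))$. By the area formula,~\eqref{eq:hess} and Lemma~\ref{lem:phi},
\begin{align*}
\tilde\nu\{x\mid\varphi(\tilde p(x))>s\}&\leq\frac1{16}\int_{\{\varphi>s\}}\partial_{11}\tilde V\,\partial_{22}\tilde V\,dp\\
&\leq(1+\epsilon)(1+68\epsilon)\frac\delta{16}\abs{\{\varphi>s\}}.
\end{align*}
Note that $(1+\epsilon)(1+68\epsilon)<3/2$. Both sets avoid $X_0$ and are symmetric under $x_1\mapsto-x_1$. Thus the distribution of $\varphi\circ p$ under $\nu|_{X_\pm}$ stochastically dominates that of $\varphi\circ\tilde p$ under $\tilde\nu|_{X_\mp}$.

Matching quantiles and gluing, we obtain a coupling $(x,\tilde x)$ of $\nu$ and $\tilde\nu$ with the following properties. Almost surely, either $x=\tilde x\in X_0$, or one of the two points lies in $X_+$ and the other in $X_-$. In both cases,
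\bq\label{eq:order}
\varphi(\tilde p(\tilde x))\leq\varphi(p(x)).
\eq

\emph{The cost and the measure on $Y$.} Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Near $X$, let
\[ \gamma(z)=\left(z,\ \chi(z_1),\ \chi(z_1)z_1,\ \chi(z_1)z_2,\ 0,\dots,0\right)\in\R^m, \]
and cut this map off away from $X$.

For a pair $(x,\tilde x)$ as above, abbreviate $p=p(x)$, $\tilde p=\tilde p(\tilde x)$ and $k=\epsilon\delta\varphi(p)$. Consider the affine functions
\[ \ell(z)=p\cdot\bar z-V(p),\qquad\tilde\ell(z)=\tilde p\cdot\bar z-\tilde V(\tilde p)-k. \]
The definitions give $\ell\leq u$, $\ell\leq\tilde u-k$ and $\tilde\ell\leq\tilde u-k$, while~\eqref{eq:order} gives $\tilde\ell\leq u$. Also $\ell(x)=u(x)$ and $\tilde\ell(\tilde x)=\tilde u(\tilde x)-k$. Set
\[ Q(z)=\begin{cases}\chi(z_1)\ell(z)+(1-\chi(z_1))\tilde\ell(z),&x\in X_+,\\ (1-\chi(z_1))\ell(z)+\chi(z_1)\tilde\ell(z),&\text{otherwise},\end{cases} \]
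noting that $\ell=\tilde\ell$ when $x\in X_0$. Then $Q\leq u$ on $X$ with equality at $x$, and $Q\leq\tilde u-k$ on $X$ with equality at $\tilde x$.

Up to an additive constant, $Q(z)=\gamma(z)\cdot y$ for a vector $y=y(x,\tilde x)$. This vector is a Borel function of the pair and is bounded by an absolute constant. Let $Y$ be a fixed ball containing all such vectors, and let $\mu$ be the law of $y$. We have shown that $x$ minimises $u+c(\cdot,y)$ and that $\tilde x$ minimises $\tilde u+c(\cdot,y)$ over $X$. By the discussion following~\eqref{eq:contact}, $u$ and $\tilde u$ extend to weak solutions for $(\nu,\mu)$ and $(\tilde\nu,\mu)$.

\emph{Smoothing.} Approximate $\mu$ weakly by smooth positive probability densities $g_j$ on $Y$. The normalised weak solutions for $(f,g_j)$ are uniformly Lipschitz. Along a subsequence, they converge uniformly on $X$ and their couplings converge weakly, so~\eqref{eq:contact} passes to the limit. By uniqueness, the limit is $u$ up to a constant. The same argument applies to $\tilde u$. In view of~\eqref{eq:gap}, a suitable $g=g_j$ satisfies (iii) with $c_0=\epsilon/208$.
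\end{proof}

\subsection{Conical potential}

For $2\leq n\leq m$, the sample size in Theorem~\ref{thm:conv}(b) is optimal up to logarithms. To see this, let $\nu$ be uniform on $X$, regard $\R^n$ as a subspace of $\R^m$, and take $Y$ to be the unit ball with $c(x,y)=-x\cdot y$. For large $M$, choose $r$ so that $\nu(B_r)=1/(2M)$. Then $r$ is of order $M^{-1/n}$.

The functions
\[ u_0(x)=\abs x,\qquad u_1(x)=\max\{\abs x,r\} \]
are weak solutions for $(\nu,\mu_j)$, where $\mu_j=(\nabla u_j)_\#\nu$. Their gradients agree outside $B_r$. Hence samples of size $M$ from $\mu_0$ and $\mu_1$ can be coupled to coincide with probability at least $1/2$. However, $\osc_X(u_1-u_0)=r$. For one of the two problems, any method that accesses $\mu_j$ only through these samples has maximum-norm error at least $r/4$, modulo constants, with probability at least $1/4$.

\section{Conclusions}\label{sec:conclusions}

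Under Hypothesis~\ref{hyp}, a monotone scheme computes the weak solution of the non-local Monge-Amp\`ere equation with first-order accuracy in the maximum norm, up to one logarithm. This holds in all dimensions and requires no regularity of the solution. For $n\geq2$ and $m\geq n+3$, the logarithm is unavoidable in the worst case.

The stability estimate does not involve the measure on $Y$. This gives a precise form to the observation of~\cite{CH} that the larger space can be resolved coarsely: when $f$ is bounded away from zero, the number of random points needed there is independent of its dimension.

Two questions remain. Our lower bound uses three additional dimensions, so it does not determine the optimal logarithmic factor for the classical quadratic cost with $n=m\geq2$. It would also be useful to know which assumptions on $g$ and $c$ lead to second-order pointwise convergence for problems that are not nested.

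\end{document}
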